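# Lanes, platoons, and the cost of crossing in a mean field game of controls with short-range pairwise interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two crowds crossing in the plane, in the variational mean field game with free final time of Mazanti, Pfeiffer, and Sadeghi Arjmand. The targets are smooth and convex, the initial densities are bounded with disjoint supports, and agents interact through their relative velocities, only within a distance $\sigma$. We estimate, as $\sigma\to0$, the cost that the crossing adds to the best equilibrium. If both targets are half-planes, this cost is of order $\sigma^2$, and every minimizer of the potential sorts the crowds into lanes of width of order $\sigma$, perpendicular to the bisector of the walking directions. For mirror-symmetric data meeting on the mirror, this yields at least three equilibria. If instead the crowds meet obliquely at a point where their fronts have different curvatures, every equilibrium has added cost at least $c\sigma^{3/2}$. When one target is a half-plane, this bound is attained, up to a logarithm, by platoons placed at rational points and on rational lines of bounded height. For arbitrary smooth convex targets, we prove the upper bound $C\sigma^{4/3}|\log\sigma|^{2/3}$.

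## 1. Introduction

Mean field games (MFGs), introduced in [12, 8], have been used since [11] to describe pedestrians who anticipate each other's motion. A basic test for such a model is whether it produces the patterns seen in real crowds. Opposite streams of pedestrians split into lanes. Streams crossing at an angle form travelling stripes, which, according to a hypothesis of Naka tested experimentally in [14], are perpendicular to the bisector of the two directions.

Santambrogio and Shim [17] proposed an MFG in which two agents pay a Cucker–Smale cost $\eta(\gamma-\widetilde\gamma)|\dot\gamma-\dot{\widetilde\gamma}|^2$ per unit time. They expected it to form lanes whose width is set by the range of $\eta$, and left this question open. Mazanti, Pfeiffer, and Sadeghi Arjmand [13] extended the model to general pairwise interactions and to agents who leave the game on reaching a target. They identified the equilibria with the critical points of a nonconvex potential and deduced their existence. Their simulation shows two populations making room for each other, and they leave uniqueness open. For a related game, it is argued heuristically in [16, Remark 5.7] that lanes should break symmetry and hence destroy uniqueness.

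Lanes have mostly been analyzed for prescribed dynamics. We mention the side-stepping model of [3] and the kinetic theory of [2], which also predicts the nucleation of curved lanes near point targets. Segregation in MFGs whose interaction depends only on positions is studied in [1, 4]. We know of no earlier proof of lane formation for the games of [17, 13].

In this paper, we consider two populations in the game of [13], with smooth convex targets, bounded initial densities with disjoint supports, and an interaction that vanishes beyond a small distance $\sigma$. The precise assumptions are (H1)–(H3) below. Let $E_\sigma$ be the minimum of the potential, minus its value without interaction. Up to a factor $2$, this is the cost added by the interaction to the best equilibrium. We prove the following.

1. If both targets are half-planes and the crowds meet, then $c\sigma^2\le E_\sigma\le C\sigma^2$. Every minimizer of the potential forms lanes of width of order $\sigma$ and of macroscopic length, oriented as in Naka's hypothesis (Theorem 4.2).
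2. If moreover the data are mirror-symmetric and the crowds meet on the mirror, there are at least three equilibria. The ratio between their added costs is unbounded as $\sigma\to0$ (Theorem 4.3).
3. Suppose the crowds meet at a point where their directions are not parallel and the level lines of the distances to the two targets have different curvatures. Then $E_\sigma\ge c\sigma^{3/2}$ (Theorem 5.3).
4. If, in the situation of item 3, one target is a half-plane, then
$$c\,\sigma^{3/2}\le E_\sigma\le C\sigma^{3/2}|\log\sigma|,$$
and the peak density of every minimizer, measured at scale $\sigma$, diverges (Theorem 5.4). This covers a uniform stream meeting a crowd that heads for a disc.
5. In all cases, $E_\sigma\le C\sigma^{4/3}|\log\sigma|^{2/3}$ (Theorem 3.4).

The prediction of [17] is thus correct for straight targets, but an arbitrarily small curvature of one target changes the order of the cost. The reason is geometric. Lanes carried by both crowds are surfaces in space-time tangent to both flows, and in the situation of item 3 the two flows span a contact structure, which has no such surfaces. Avoidance then becomes a question about incidences between points and curves.

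We deduce patterns from matching energy bounds, in the tradition of Kohn and Müller [10]. The lower bound $\sigma^{3/2}$ adapts the method of Roth for Heilbronn's triangle problem [15], now called the high-low method [6, 5]. The new difficulty is that agents can swerve, so there is no fixed configuration of points and curves. The matching construction uses rational points and lines of bounded height, the configuration shown by Solymosi and Tidor [18] to be extremal for the Szemerédi–Trotter theorem. The idea of removing all incidences from an extremal configuration appears in [5, Section 3]. Here we also need the configuration to be dense in mean square, and we need to move the crowds onto it cheaply.

Our description of lanes concerns minimizers of the potential, whereas the lower bounds hold for all equilibria. When both targets are curved and item 3 applies, we locate the exponent only between $4/3$ and $3/2$.

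Section 2 presents the model and its first properties. Section 3 constructs competitors and proves the upper bounds. Section 4 treats straight targets, and Section 5 treats curved ones.

**Notation.** We write $a_-=\max(-a,0)$ and $a\wedge b=\min(a,b)$. The Lebesgue measure of $Z\subset\mathbb R$ is $|Z|$, and $f_\#\mu$ is the pushforward of $\mu$ by $f$. Positive constants $c,C$ may change from line to line. They depend on the data in (H1)–(H3) and on the regions fixed in Sections 4 and 5, but never on $\sigma$ or on the distribution of trajectories. All estimates are for sufficiently small $\sigma$.

## 2. Mean field game model with short-range interactions

Agents move in $\overline\Omega\subset\mathbb R^2$, and $\Gamma=\mathcal C(\mathbb R_+;\overline\Omega)$ carries the topology of locally uniform convergence. Population $i\in\{1,2\}$ has initial distribution $m_i$ and target $K_i$. We denote by $\tau_i(\gamma)$ the first time at which $\gamma$ reaches $K_i$, and set
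$$L_i(\gamma)=\frac12\int_0^{+\infty}|\dot\gamma|^2\,dt+\frac12\tau_i(\gamma),\qquad H_{ij}(\gamma,\widetilde\gamma)=\int_0^{\tau_i(\gamma)\wedge\tau_j(\widetilde\gamma)}g\Big(\frac{\gamma-\widetilde\gamma}{\sigma},\frac{\dot\gamma-\dot{\widetilde\gamma}}{\sigma}\Big)dt .$$
By convention, $L_i=+\infty$ on curves that are not absolutely continuous, and $H_{ij}=+\infty$ if either individual cost is infinite.

A *state* is a pair $Q=(Q_1,Q_2)$ of probability measures on $\Gamma$ such that $\gamma(0)$ has law $m_i$ under $Q_i$. An agent of population $i$ pays
$$F_i(\gamma,Q)=L_i(\gamma)+\sum_{j=1}^2\int_\Gamma H_{ij}(\gamma,\widetilde\gamma)\,dQ_j(\widetilde\gamma).$$

**Definition 2.1.** A state $Q$ is an *equilibrium* if, for $i=1,2$, we have $\int F_i(\gamma,Q)\,dQ_i<+\infty$ and $Q_i$-almost every $\gamma$ minimizes $F_i(\cdot,Q)$ among the curves starting at $\gamma(0)$.

The following assumptions are in force throughout the paper.

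**(H1)** $\Omega$ is open, bounded, and convex. Each $K_i$ is the closure of a nonempty convex open subset of $\mathbb R^2$ with $\mathcal C^\infty$ boundary.

**(H2)** Each $m_i$ is a probability measure with a bounded lower semicontinuous density $\rho_i$. The supports $S_1,S_2$ are compact and disjoint, and $S_i\cap K_i=\emptyset$. Both $S_i$ and its projection onto $K_i$ lie in $\Omega$.

**(H3)** The function $g\colon\mathbb R^2\times\mathbb R^2\to\mathbb R_+$ is continuous, convex in its second variable, and satisfies $g(-z,-q)=g(z,q)$. There are $\beta\in[1,2]$ and $\kappa\in(0,1)$ such that
$$\kappa\,\mathbf 1_{|z|\le\kappa}\,(z\cdot q)_-^\beta\le g(z,q)\le\kappa^{-1}\mathbf 1_{|z|<1}\,|q|^\beta .$$

For instance, let $\eta\ge0$ be continuous, even, and supported in the unit disc, with $\eta(0)>0$. Then $g=\eta(z)|q|^2$ gives the Cucker–Smale cost with kernel $\sigma^{-2}\eta(\cdot/\sigma)$. The interaction simulated in [13, Section 5], with its Gaussian factor replaced by $\eta$, satisfies (H3) with $\beta=1$.

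Let $\mathcal H_{ij}(Q)=\iint H_{ij}\,dQ_i\,dQ_j$ and define the potential
$$\mathcal J(Q)=2\sum_i\int L_i\,dQ_i+\sum_{i,j}\mathcal H_{ij}(Q).$$
This game is the abstract game of [13, Section 3] with $X=\Gamma\times\{1,2\}$, $Y=\overline\Omega\times\{1,2\}$, distribution $\frac12\sum_iQ_i\otimes\delta_i$, and interaction $2H_{ij}$. The verification of its assumptions in [13, Section 4] applies to each pair $(i,j)$. Hence [13, Theorems 3.19, 3.23, 3.25 and Lemma 3.24] and their proofs give the following.

**Proposition 2.2.** *On the set of states, $\mathcal J$ is lower semicontinuous, has compact sublevel sets, and attains a finite minimum. A state $Q$ with $\mathcal J(Q)<+\infty$ is an equilibrium if and only if*
$$\frac{d}{dt}\Big|_{t=0^+}\mathcal J(Q+t(Q'-Q))=2\sum_i\int F_i(\gamma,Q)\,d(Q_i'-Q_i)\tag{2.1}$$
*is nonnegative for every state $Q'$ with $\mathcal J(Q')<+\infty$.*

In particular, minimizers of $\mathcal J$ are equilibria. We call them *minimizing equilibria*.

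### 2.1 Free motion and excess cost

Let $d_i$ be the distance to $K_i$, and set $v_i=-\nabla d_i$ and $k_i=\Delta d_i$. These functions are smooth outside $K_i$, up to its boundary, and $k_i$ is the curvature of the level lines of $d_i$. For a trajectory of population $i$, put $u=\dot\gamma-v_i(\gamma)$ before $\tau_i(\gamma)$ and $u=0$ afterwards. Expanding the square gives
$$A_i(\gamma):=2L_i(\gamma)-2d_i(\gamma(0))=\int_0^{\tau_i(\gamma)}|u|^2\,dt+\int_{\tau_i(\gamma)}^{+\infty}|\dot\gamma|^2\,dt .$$
We define
$$\mathcal A(Q)=\sum_i\int A_i\,dQ_i,\qquad \mathcal E(Q)=\mathcal A(Q)+\sum_{i,j}\mathcal H_{ij}(Q),\qquad E_\sigma=\min_Q\mathcal E(Q).$$
The *excess* $\mathcal E$ differs from $\mathcal J$ by a constant. Moreover, the total added cost $\sum_i\int\big(F_i(\gamma,Q)-d_i(\gamma(0))\big)dQ_i$ lies between $\mathcal E(Q)/2$ and $\mathcal E(Q)$.

Without interaction, an agent starting at $y$ follows the *free trajectory* $\Phi_i(t,y)=y+tv_i(y)$ until time $d_i(y)$. The free trajectory through $(t,x)$ starts at $\Lambda_i(t,x)=x-tv_i(x)$. The two free crowds meet in the open set
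$$\mathcal R=\{(t,x): t>0,\ x\notin K_1\cup K_2,\ \rho_1(\Lambda_1(t,x))>0,\ \rho_2(\Lambda_2(t,x))>0\}.$$

**Definition 2.3.** The crossing is *straight* if $K_1,K_2$ are half-planes and $\mathcal R\ne\emptyset$. It is *twisted* if there is $(t,x)\in\mathcal R$ with $v_1(x)\neq\pm v_2(x)$ and $k_1(x)\ne k_2(x)$.

**Remark 2.4.** In a straight crossing $v_1\ne v_2$, because $S_1\cap S_2=\emptyset$. If $\mathcal R\neq\emptyset$, $K_1$ is a half-plane, and $K_2$ is strictly convex, the crossing is twisted. Indeed $k_1=0$, while every open set contains a point where $k_2\neq0$, and $v_2$ is not constant near such a point. Two discs with $\mathcal R\ne\emptyset$ also give a twisted crossing, since the two conditions fail only on two lines.

### 2.2 First properties

Put $\bar t=1+\operatorname{diam}\Omega$. Since $\Lambda_i(t,\cdot)$ is Lipschitz on bounded sets and inverts $\Phi_i(t,\cdot)$, there is $C_0\ge1$ such that
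$$|y-y'|\le C_0|\Phi_i(t,y)-\Phi_i(t,y')|\quad\text{for } y,y'\in\Omega\setminus K_i,\ \ 0\le t\le d_i(y)\wedge d_i(y').\tag{2.2}$$
The *label* of an agent at time $t\le\tau_i(\gamma)$ is $y(t)=\Lambda_i(t,\gamma(t))$.

**Lemma 2.5.** *Let $A_i(\gamma)<+\infty$. For $t,t'\le\tau_i(\gamma)\wedge\bar t$,*
$$|y(t)-y(t')|+|\gamma(t)-\Phi_i(t,y(t'))|\le C\Big|\int_{t'}^t|u|\Big|\le C\sqrt{A_i(\gamma)} .$$
*Moreover, $\tau_i(\gamma)\ge d_i(\gamma(0))-C\sqrt{A_i(\gamma)}$.*

*Proof.* As $\Lambda_i$ is constant along free trajectories, $\dot y=D_x\Lambda_i\,u$. Together with $\gamma(t)=\Phi_i(t,y(t))$, this gives the first claim. The second is trivial if $\tau_i(\gamma)>\bar t$. Otherwise it follows from $\tau_i(\gamma)=d_i(y(\tau_i(\gamma)))$. ∎

The lower bound in (H3) will be used only through the next lemma.

**Lemma 2.6.** *Let $0<|w|\le2$ and $\sigma\le t_1\le\tau_1(\gamma_1)\wedge\tau_2(\gamma_2)$. If*
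$$|\gamma_1(t)-\gamma_2(t)-(t-t_1)w|\le\kappa|w|\sigma/12\quad\text{on }[t_1-\sigma,t_1],$$
*then $H_{12}(\gamma_1,\gamma_2)\ge c|w|^4$.*

*Proof.* Let $z=(\gamma_1-\gamma_2)/\sigma$ and $I=[t_1-\kappa\sigma/3,t_1]$. On $I$ we have $|z|\le\kappa$. Also $|z|\ge\kappa|w|/4$ at the left endpoint and $|z|\le\kappa|w|/12$ at the right one. Hence $\int_I(z\cdot\dot z)_-\ge\kappa^2|w|^2/36$. We conclude by (H3) and Hölder's inequality, since $|I|\le1$. ∎

## 3. Platoons and upper bounds

In all our competitors, each crowd first gathers into point masses, which we call *platoons*. The platoons then travel at mutual distances at least $\sigma$.

### 3.1 Gathering a crowd into platoons

Fix $t_0>0$ such that the closed $5t_0$-neighborhoods of $S_1$ and $S_2$ are disjoint, and that of $S_i$ does not meet $K_i$. Gathering creates unbounded densities. The next result shows that, with a suitable time profile, it nevertheless costs no more than the squared displacement.

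**Proposition 3.1.** *There is $r_0>0$ with the following property. Let $P\subset\mathbb R^2$ be finite, and let $p(x)$ be a Borel choice of a point of $P$ nearest to $x$. For $p\in P$, let $D_p\ge\sigma$ and let $\xi_p\colon[t_0,\bar t]\to\mathbb R^2$ be Lipschitz, with $\xi_p(t_0)=0$ and $|\xi_p|\le D_p$. Assume that*
$$|p-q|\ge5C_0\max(D_p,D_q)\ \text{ for }p\ne q,\qquad |x-p(x)|+D_{p(x)}\le r_0\ \text{ for }x\in S_i .$$
*Then there is $Q_i$ with initial distribution $m_i$ such that*
$$\int A_i\,dQ_i+\mathcal H_{ii}\le C\int\Big(|x-p(x)|^2+D_{p(x)}^2+\|\dot\xi_{p(x)}\|_\infty^2\Big)dm_i(x).\tag{3.1}$$
*The agent starting at $x$ stays within $4t_0$ of $S_i$ until time $2t_0$. From time $t_0$ until its exit, it is at $\Phi_i(t,p(x))+\xi_{p(x)}(t)$.*

*Proof.* We may assume $P=p(S_i)$. On $[0,t_0]$, the agent starting at $x$ follows $\Phi_i(t,y_x(t))$, where
$$y_x(t)=p(x)+r_{p(x)}(t)\,(x-p(x))$$
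and each $r_p$ decreases from $1$ to $0$. Afterwards it follows the prescribed curve and stops on reaching $K_i$.

For small $r_0$, the disc of radius $D_p$ centered at $\Phi_i(d_i(p)+D_p,p)$ lies in $K_i$. Thus platoon $p$ exits by time $d_i(p)+D_p$. Each trajectory stays within $Cr_0$ of a free trajectory issued from $S_i$. For small $r_0$ it therefore stays in $\Omega$, and within $4t_0$ of $S_i$ until time $2t_0$.

On $[0,t_0]$, the velocity is $v_i(y_x)+(I+tDv_i(y_x))\dot y_x$, so $|u|\le C|\dot y_x|$. By (2.2), (H3), and $|q|^\beta\le1+|q|^2$, the interaction rate of the agents starting at $x$ and $x'$ is at most
$$C\,\mathbf 1_{|y_x-y_{x'}|<C_0\sigma}\big(1+|\dot y_x|^2+\sigma^{-2}|\dot y_x-\dot y_{x'}|^2\big).\tag{3.2}$$

*Step 1: the interval $[0,t_0/2]$.* Let all the $r_p$ decrease affinely from $1$ to $1/2$. The nearest-point property gives $(p(x)-p(x'))\cdot(x-x')\ge0$, whence $|y_x-y_{x'}|\ge|x-x'|/2$. Only pairs with $|x-x'|<2C_0\sigma$ interact. Since $\rho_i$ is bounded, (3.2) bounds the cost of this step by $C\sigma^2+C\int|x-p(x)|^2dm_i$.

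*Step 2: the interval $[t_0/2,t_0]$.* Let $V_p=\{x:p(x)=p\}$. Take $x\in V_p$ and $x'\in V_q$ with $p\neq q$, and let $e=(q-p)/|q-p|$. As $r_p,r_q\le1/2$, both $(y_x-p)\cdot e$ and $(q-y_{x'})\cdot e$ are at most $|q-p|/4$. So $|y_x-y_{x'}|\ge C_0\sigma$, and different cells do not interact.

Put $M_p=m_i(V_p)$ and $I_p=\int_{V_p}|x-p|^2dm_i$. Cells of zero mass can be ignored. Boundedness of $\rho_i$ gives $M_p^2\le CI_p$. With $\epsilon_p=\sigma I_p^{-1/4}$, it also gives
$$\sigma^{-2}\iint_{V_p\times V_p}\mathbf 1_{r|x-x'|<C_0\sigma}|x-x'|^2\,dm_i\,dm_i\le CM_p\min\Big(\frac{\sigma^2}{r^4},\frac{I_p}{\sigma^2}\Big)\le CI_p\frac{\epsilon_p^2}{(r+\epsilon_p)^4}.$$
By (3.2), the cost per unit time of the cell is thus at most
$$CI_p+CI_p\Big|\frac d{dt}f_p(r_p(t))\Big|^2,\qquad f_p(r)=r+\frac r{r+\epsilon_p}.$$
The function $f_p$ is increasing and $0\le f_p\le2$ on $[0,1/2]$. We choose $r_p$, going from $1/2$ to $0$, so that $f_p(r_p(t))$ is affine. The cell then costs at most $CI_p$.

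*Step 3: after time $t_0$.* Agents of one platoon have equal velocities and do not interact. Let distinct platoons $p,q$ be in the game at time $t$. Put $D=\max(D_p,D_q)$ and $t'=t\wedge d_i(p)\wedge d_i(q)$, so that $t-t'\le D$. By (2.2) at time $t'$, their distance at time $t$ is at least $|p-q|/C_0-4D\ge\sigma$. So they do not interact either.

Finally, $v_i(p)$ is the value of $v_i$ at $\Phi_i(t\wedge d_i(p),p)$, a point within $2D_p$ of the platoon. Hence $|u|\le|\dot\xi_p|+CD_p$, and (3.1) follows. ∎

When Proposition 3.1 is applied to both populations, they do not interact with each other before time $2t_0$. It remains to keep their platoons apart afterwards.

### 3.2 An arithmetic construction

For $N\ge2$, define a subset of the unit sphere $\mathbb S^2$ by
$$\Sigma_N=\big\{j/|j| : j\in(1,0,0)+2\mathbb Z^3,\ |j|\le N\big\}.$$

**Lemma 3.2.** *We have $|\omega\cdot\omega'|\ge N^{-2}$ for all $\omega,\omega'\in\Sigma_N$. Moreover,*
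$$\sup_{\omega\in\mathbb S^2}\operatorname{dist}(\omega,\Sigma_N)\le\frac CN,\qquad\int_{\mathbb S^2}\operatorname{dist}(\omega,\Sigma_N)^2\,d\omega\le\frac{C\log N}{N^3}.$$

*Proof.* The scalar product of two elements of $(1,0,0)+2\mathbb Z^3$ is odd, which gives the first claim.

For the others we use Khinchin's flatness theorem (see [9]): if a convex body $B\subset\mathbb R^3$ contains no integer point, there is $j\in\mathbb Z^3\setminus\{0\}$ such that the oscillation of $x\mapsto j\cdot x$ on $B$ is at most an absolute constant.

Suppose $\operatorname{dist}(\omega,\Sigma_N)>r$, with $0<r\le2$. Then the cylinder
$$\{s\omega+w: N/4\le s\le N/2,\ w\perp\omega,\ |w|\le rN/8\}$$
contains no point of $(1,0,0)+2\mathbb Z^3$. Applying the flatness theorem after a translation and a dilation by $1/2$, we find $j\in\mathbb Z^3\setminus\{0\}$ with $|j\cdot\omega|\le C/N$ and $|j|\le C/(rN)$. In particular $r\le C/N$. The set of such $\omega$ has area at most
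$$\sum_{0<|j|\le C/(rN)}\frac C{N|j|}\le\frac C{N^3r^2}.$$
We conclude by integrating $Cr\min(1,N^{-3}r^{-2})$ over $r\in(0,2)$. ∎

**Theorem 3.3.** *If $K_1$ is a half-plane, then $E_\sigma\le C\sigma^{3/2}|\log\sigma|$.*

*Proof.* In the frame moving with the constant velocity $v_1$, free agents of population 1 are at rest. A free agent of population 2 starting at $x$ moves along a line with velocity $w(x)=v_2(x)-v_1$. Choose a Borel unit vector $n(x)\perp w(x)$, and encode points and lines by
$$\omega_1(x)=\frac{(x,1)}{|(x,1)|},\qquad\omega_2(x)=\frac{(n(x),-n(x)\cdot x)}{|(n(x),-n(x)\cdot x)|}.$$
Let $N=\sigma^{-1/2}$. Averaging over rotations and using Lemma 3.2, we find a rotated copy $\Sigma$ of $\Sigma_N$ such that
$$\sum_i\int\operatorname{dist}(\omega_i(x),\Sigma)^2\,dm_i(x)\le C\sigma^{3/2}|\log\sigma|.\tag{3.3}$$
All distances to $\Sigma$ are at most $C\sqrt\sigma$, so the conditions involving $r_0$ will hold below.

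*Population 1.* Let $P_1$ be a maximal $5C_0\sigma$-separated subset of $\omega_1^{-1}(\Sigma)$. Since $\omega_1$ is a diffeomorphism onto an open hemisphere,
$$\operatorname{dist}(x,P_1)\le C\sigma+C\operatorname{dist}(\omega_1(x),\Sigma)\quad\text{on }S_1.$$
Apply Proposition 3.1 with $D_p=\sigma$ and $\xi_p=0$. By (3.3), the cost is at most $C\sigma^{3/2}|\log\sigma|$.

*Population 2.* For $x\in S_2$, let $D(x)$ be the smallest of the numbers $\sigma,2\sigma,4\sigma,\dots$ that is at least $\operatorname{dist}(\omega_2(x),\Sigma)$. A point of $\Sigma$ nearest to $\omega_2(x)$ is a positive multiple of some $(n',-c')$ with $|n'|=1$ and
$$|n'-n(x)|+|c'-n(x)\cdot x|\le CD(x).$$
Consider the line $l_x=\{y:n'\cdot y=c'\}$. By Lemma 3.2,
$$\operatorname{dist}(p,l_x)=|(n',-c')\cdot(p,1)|\ge N^{-2}=\sigma\quad\text{for every }p\in P_1.\tag{3.4}$$
The correction $\chi_x(t)=\big(c'-n'\cdot(x+tw(x))\big)n'$ moves $x+tw(x)$ onto $l_x$. It satisfies $|\chi_x|+|\dot\chi_x|\le C_1D(x)$ on $[0,\bar t]$, for some $C_1\ge1$.

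Put $M=5C_0C_1$ and select $P_2\subset S_2$ greedily. Call $x$ *available* if it is at distance at least $MD(x)$ from all points already chosen. At each stage, choose an available point with the least value of $D$. The process terminates because $D\geq\sigma$. The chosen values of $D$ are nondecreasing, so
$$|p-q|\ge M\max(D(p),D(q))\quad\text{for distinct }p,q\in P_2 .$$

At the end, every $x\in S_2$ satisfies $|x-p(x)|<MD(x)$. We claim that also $D(p(x))\le2D(x)$. Indeed, if $D(p(x))>D(x)$, then $x$ was not available when $p(x)$ was chosen. Some earlier point $q$ thus satisfies $|x-q|<MD(x)$, and
$$MD(p(x))\le|p(x)-q|\le2MD(x).$$

Apply Proposition 3.1 with $D_p=C_1D(p)$ and $\xi_p(t)=\min(1,t/t_0-1)\,\chi_p(t)$. The cost is at most $C\int D^2dm_2\le C\sigma^{3/2}|\log\sigma|$. After time $2t_0$, in the moving frame, population 1 sits on $P_1$ and population 2 travels on the lines $l_p$. Hence $\mathcal H_{12}=\mathcal H_{21}=0$ by (3.4). ∎

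### 3.3 Arbitrary targets

When neither crowd is uniform, we place one family of platoons at random and let the other one dodge.

**Theorem 3.4.** *We have $E_\sigma\le C\sigma^{4/3}|\log\sigma|^{2/3}$.*

*Proof.* Put $R=100|\log\sigma|$, $\ell=R^{1/3}\sigma^{2/3}$, and $T=c_0\ell^2/\sigma$, with $c_0$ a small constant. Consider a square grid of mesh $\ell$. Let $P_2$ consist of the centers of the squares meeting $S_2$. For each square meeting $S_1$, draw an independent uniform point in the concentric square of side $\ell/2$, and let $P_1$ be the set of these points. The platoons of population 1 move freely.

Cover $[2t_0,\bar t]$ by the intervals $W_j=[2t_0+jT,2t_0+(j+1)T]$. Call $p\in\Omega\setminus K_1$ a *threat* for $(q,j)$, where $q\in P_2$, if
$$|\Phi_1(t,p)-\Phi_2(t,q)|\le2R\sigma\quad\text{for some }t\in W_j\text{ with }t\le d_1(p).$$
Split $W_j$ into at most $2T/(R\sigma)$ intervals of length at most $R\sigma$. By (2.2), the threats arising from one such interval form a set of diameter at most $6C_0R\sigma$. So the threats for $(q,j)$ have area at most $CR\sigma T$.

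The number $Z$ of threats in $P_1$ is a sum of independent Bernoulli variables. Its mean is at most $Cc_0R\le R/200$ for small $c_0$. Thus $\mathbb Ee^Z\le e^{R/100}$ and $\mathbb P(Z\ge R/24)\le\sigma^3$. There are at most $C\sigma^{-5/3}$ pairs $(q,j)$, so we can fix $P_1$ such that each pair has at most $R/24$ threats in $P_1$.

Fix $q$, and let $B$ be the closed disc of radius $R\sigma$ centered at $0$, with normalized area measure. We look for a continuous $\xi_q$ with values in $B$, affine on each $W_j$. Suppose its values at the endpoints of $W_j$ are $\xi,\xi'$. The position of platoon $q$ relative to a given threat then runs through a segment $[z+\xi,z'+\xi']$, where $z,z'$ do not depend on $\xi,\xi'$. Declare $(\xi,\xi')$ *forbidden* if this segment meets the open disc of radius $\sigma$ centered at $0$.

If this happens on the second half of the segment, then $z'+\xi'$ is within $2\sigma$ of $\mathbb R(z+\xi)$. For fixed $\xi$, this has probability at most $3/R$. The first half is symmetric. Summing over the threats, the forbidden pairs for $W_j$ form a relatively open subset of $B\times B$ of measure at most $1/4$.

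Let $B_0=B$, and let $B_{j+1}$ be the compact set of those $\xi'$ for which some $(\xi,\xi')$ with $\xi\in B_j$ is not forbidden for $W_j$. All pairs in $B_j\times(B\setminus B_{j+1})$ are forbidden. By induction, every $B_j$ has measure at least $1/2$. Going backwards from the last set, we obtain $\xi_q$ on $[2t_0,\bar t]$ keeping platoon $q$ at distance at least $\sigma$ from all threats. The other platoons of population 1 still in the game are farther than $R\sigma$. We extend $\xi_q$ affinely to $[t_0,2t_0]$, with $\xi_q(t_0)=0$.

We have $|\dot\xi_q|\le CR\sigma/T\le C\ell$, and $R\sigma/\ell\to0$. Proposition 3.1 applies with $D_p=\sigma$ on $P_1$ and $D_q=R\sigma$ on $P_2$. It yields a state with $\mathcal H_{12}=0$ and excess at most $C\ell^2$. ∎

## 4. Straight crossings

Assume that the crossing is straight. Let $w=v_1-v_2$, $e=w/|w|$, and let $n$ be a unit vector orthogonal to $e$. We use the space-time coordinates
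$$a_i(t,x)=e\cdot(x-tv_i),\qquad\zeta(t,x)=n\cdot(x-tv_1)=n\cdot(x-tv_2).$$
Then $\Lambda_i=a_ie+\zeta n$ and $a_2-a_1=t|w|$. The *phase* $\zeta$ is conserved by both free flows.

### 4.1 Formation of lanes

Fix any box $\{a_1\in I_1,\ a_2\in I_2,\ \zeta\in Z\}\subset\mathcal R$, where $I_1,I_2,Z$ are nondegenerate compact intervals and $|I_1|=|I_2|$. Divide each $I_i$ into $N$ equal intervals. A *cell* is a pair $\square=(J_1,J_2)$ of such intervals, so there are $N^2$ cells.

The *agents of the cell* are those of population $i$ starting in $J_ie+Zn$, for $i=1,2$. Their mass is between $c/N$ and $C/N$. Under free motion, they would pass each other during $W_\square=(J_2-J_1)/|w|$.

Given sets $Z_1(\square),Z_2(\square)\subset\mathbb R$, an agent of the cell from population $i$ *keeps its lane* if, for all $t\in W_\square$, it is in the game and $\zeta(t,\gamma(t))\in Z_i(\square)$. Let $b(\square)$ be the mass of the agents of the cell who do not. Up to constants, $N^{-1}\sum_\square b(\square)$ is the average proportion of such agents.

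**Proposition 4.1.** *There are $N_0,\varepsilon,C>0$ with the following property. Let $Q$ be a state of finite excess, let $N_0\le N\le\sigma^{-1/2}$, and put*
$$\vartheta=\sqrt{\mathcal E(Q)/\sigma}+\mathcal E(Q)/(N\sigma)^2 .$$
*For each cell there are finite unions of intervals $Z_1(\square),Z_2(\square)$, at distance at least $\varepsilon\sigma$ from each other, such that, for $i=1,2$ and all $\lambda>0$,*
$$\frac1N\sum_\square b(\square)\le C\vartheta,\tag{4.1}$$
$$\frac1{N^2}\sum_\square\big|\{z\in Z:\operatorname{dist}(z,Z_i(\square))>\lambda\sigma\}\big|\le C\vartheta+\frac{C\mathcal E(Q)}{(\lambda\sigma)^2}.\tag{4.2}$$

*Proof.* Let $W^+_\square$ be the $1/N$-neighborhood of $W_\square$. Call an agent of the cell *good* if
$$A_i(\gamma)\le(\varepsilon/N)^2\qquad\text{and}\qquad\int_{W^+_\square}|u|\le\varepsilon\sigma .$$
The box is a compact subset of $\mathcal R$. So, for large $N_0$, we have $W_\square^+\subset(0,\bar t)$, and by Lemma 2.5 good agents are in the game throughout $W^+_\square$.

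An agent belongs to $N$ cells, whose intervals $W^+_\square$ have length at most $C/N$ and bounded overlap. Failure of the second condition implies $\int_{W_\square^+}|u|^2\ge cN\sigma^2$. The number of cells in which an agent is not good is therefore at most $CA_i(\gamma)(N^3+N^{-1}\sigma^{-2})$, with $C$ depending on $\varepsilon$. Since $N^4\sigma^2\le1$, these agents contribute at most $C\mathcal E(Q)/(N\sigma)^2$ to (4.1).

For a good agent, let $a_i'e+z_in$ be its label at the midpoint of $W_\square$. Here $\dot y=u$, so the label stays within $\varepsilon\sigma$ of this value on $W^+_\square$. Consider two good agents from different populations with $|z_1-z_2|\le4\varepsilon\sigma$, and put $t_1=(a_2'-a_1')/|w|$. This time is within $C\varepsilon/N$ of $W_\square$, and
$$|\gamma_1(t)-\gamma_2(t)-(t-t_1)w|\le6\varepsilon\sigma\quad\text{on }W^+_\square .$$
We fix $\varepsilon$ so small that $[t_1-\sigma,t_1]\subset W_\square^+$ and Lemma 2.6 applies. Then $H_{12}(\gamma_1,\gamma_2)\ge c$.

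For $m\in\mathbb Z$, let $\mu_i^\square(m)$ be the mass of the good agents of population $i$ with $z_i\in[m\varepsilon\sigma,(m+1)\varepsilon\sigma)$. Almost every pair of agents from different populations belongs to at most one cell, so
$$\sum_\square\sum_{|m-m'|\le3}\mu_1^\square(m)\,\mu_2^\square(m')\le C\mathcal E(Q).\tag{4.3}$$

Give the index $m$ to population $i$ if $\mu_i^\square(m)>\mu_{3-i}^\square(m')$ whenever $|m-m'|\le3$. Let $Z_i(\square)$ be the union of the intervals $[(m-1)\varepsilon\sigma,(m+2)\varepsilon\sigma]$ over these indices. Indices given to different populations differ by at least $4$, so the two sets are $\varepsilon\sigma$-separated. A good agent whose index was given to its own population keeps its lane.

For any other index, $\mu_i^\square(m)\le(\mu_i^\square(m)\mu_{3-i}^\square(m'))^{1/2}$ for some $m'$ with $|m-m'|\le3$. The sum (4.3) has at most $CN^2/\sigma$ nonzero terms. By the Cauchy–Schwarz inequality, the remaining good agents contribute at most $C\sqrt{\mathcal E(Q)/\sigma}$ to (4.1). This proves (4.1).

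Let $Y_\square$ be the set measured in (4.2). The density $\rho_i$ is bounded below on $I_ie+Zn$. So the agents of the cell from population $i$ with initial phase in $Y_\square$ have mass at least $c|Y_\square|/N$. By Lemma 2.5, each of them either fails to keep its lane or has $A_i(\gamma)\ge c\lambda^2\sigma^2$. Summing over the cells and using Markov's inequality gives (4.2). ∎

**Theorem 4.2.** *If the crossing is straight, then $c\sigma^2\le E_\sigma\le C\sigma^2$. For every minimizing equilibrium and $N_0\le N\le\sigma^{-1/2}$, the $\varepsilon\sigma$-separated sets of Proposition 4.1 satisfy*
$$\frac1N\sum_\square b(\square)\le C\big(\sqrt\sigma+N^{-2}\big),$$
$$\frac1{N^2}\sum_\square\big|\{z\in Z:\operatorname{dist}(z,Z_i(\square))>\lambda\sigma\}\big|\le C\big(\sqrt\sigma+N^{-2}+\lambda^{-2}\big)\qquad(i=1,2,\ \lambda>0).$$

*Proof.* Let $\ell=5C_0\sigma$. Apply Proposition 3.1, with $D_p=\sigma$ and $\xi_p=0$, to the parts lying in $\Omega$ of the lattice $\ell(\mathbb Ze+\mathbb Zn)$ and of its translate by $\ell n/2$. After time $t_0$, the phases of the two populations differ by at least $\ell/2\geq\sigma$. Hence $E_\sigma\le C\sigma^2$, and the two estimates follow from Proposition 4.1.

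For the lower bound, take $N=N_0$ and $\lambda=\varepsilon/3$ in (4.2). Every $z\in Z$ is farther than $\lambda\sigma$ from one of the two sets. So $|Z|\le C\sqrt{E_\sigma/\sigma}+CE_\sigma/\sigma^2$, which forces $E_\sigma\ge c\sigma^2$. ∎

To interpret the theorem, fix $N$ and $\lambda$ large and let $\sigma\to0$. In most cells, almost all agents stay in their own lanes during a time of order $1/N$, which does not depend on $\sigma$. Lanes of both populations pass within $\lambda\sigma$ of most phases, so the number of alternations is of order $1/\sigma$. At time $t$, the lanes are the strips $\{x:n\cdot x\in Z_i(\square)+t\,n\cdot v_1\}$. They are parallel to $v_1-v_2$, hence orthogonal to $v_1+v_2$, and they are stationary when $v_2=-v_1$.

### 4.2 Non-uniqueness of equilibria

**Theorem 4.3.** *Assume that the crossing is straight, and let $\Pi$ be the reflection in a line through the origin. Suppose that $\Pi\Omega=\Omega$, $\Pi K_1=K_2$, $\Pi_\#m_1=m_2$, and $g(\Pi z,\Pi q)=g(z,q)$. Suppose also that $\mathcal R$ contains a point $(t,x)$ with $\Pi x=x$. Then, for small $\sigma$, there are at least two minimizing equilibria, with excess at most $C\sigma^2$, and a third equilibrium, with excess at least $c\sigma^{5/3}$.*

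*Proof.* The involution $Q\mapsto Q^*=(\Pi_\#Q_2,\Pi_\#Q_1)$ preserves $\mathcal J$. As $v_2=\Pi v_1$, we have $\Pi e=-e$ and $\Pi n=n$. By the last assumption, we can choose the box with $I_2=-I_1$.

Let $Q=Q^*$ have finite excess. An agent and its mirror image have the same phase at all times. In each of the $N$ cells with $J_2=-J_1$, they cannot both keep their lanes, so $b(\square)\ge c/N$. By (4.1),
$$\frac cN\le\sqrt{\frac{\mathcal E(Q)}\sigma}+\frac{\mathcal E(Q)}{(N\sigma)^2}.$$
Taking $N=\lfloor\sigma^{-1/3}\rfloor$ gives $\mathcal E(Q)\ge c\sigma^{5/3}$. By Theorem 4.2, no minimizer is symmetric, so minimizers come in pairs.

By Proposition 2.2, $\mathcal J$ has a minimizer $Q$, with finite value, on the closed convex set of symmetric states. The derivative (2.1) at $Q$ is affine in $Q'$ and takes the same value at $Q'$ and $Q'^*$. It therefore equals its value at the symmetric state $(Q'+Q'^*)/2$, which is nonnegative. Thus $Q$ is an equilibrium. ∎

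## 5. Twisted crossings

Assume now that the crossing is twisted at $(t_*,x_*)\in\mathcal R$.

### 5.1 Local geometry

Let $a_i(x)$ be the arclength parameter of the projection of $x$ onto $\partial K_i$, normalized by $a_i(x_*)=0$. On the normal rays of $K_i$ close to the one through $x_*$, the pair $(a_i,d_i)$ is a smooth system of coordinates. Put
$$s_i(t,x)=t+d_i(x)-t_*-d_i(x_*).$$
Both $a_i$ and $s_i$ are constant along the free trajectories of population $i$, and hence are smooth functions of the label.

**Lemma 5.1.** *The map $(a_1,a_2)$ is a diffeomorphism near $x_*$. Let $X$ be its inverse and $\psi=(s_1-s_2)(t,X)$, which does not depend on $t$. Then $\psi(0,0)=0$, and the derivatives $\partial_2(d_1\circ X)$, $\partial_1(d_2\circ X)$, and $\partial_1\partial_2\psi$ are nonzero at $(0,0)$.*

*Proof.* Let $n_i$ be the rotation of $v_i$ by $\pi/2$, and let $\theta$ be the angle from $v_1$ to $v_2$. Then $\sin\theta\neq0$ near $x_*$. Since $\nabla a_i$ is a nonzero multiple of $n_i$, the map $(a_1,a_2)$ is a local diffeomorphism. The coordinate fields $\partial_2$ and $\partial_1$ are nonzero multiples of $v_1$ and $v_2$, respectively. This settles the first two derivatives.

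Write $\nabla a_2=\omega n_2$. Then
$$\partial_2\psi=\frac{v_1\cdot\nabla(d_1-d_2)}{v_1\cdot\nabla a_2}=\frac{\cos\theta-1}{-\omega\sin\theta}=\frac{\tan(\theta/2)}\omega .$$
From $Dv_i=-k_i\,n_i\otimes n_i$ we get $v_2\cdot\nabla\theta=k_1\sin\theta$. Differentiating $v_2\cdot\nabla a_2=0$ gives $v_2\cdot\nabla\omega=k_2\omega$. Therefore
$$v_2\cdot\nabla\frac{\tan(\theta/2)}\omega=(k_1-k_2)\frac{\tan(\theta/2)}\omega\ne0 .\qquad∎$$

We use Hörmander's theorem [7]: if $\psi$ is smooth and real, $\chi\in\mathcal C_c^\infty(\mathbb R^2)$, and $\partial_1\partial_2\psi\ne0$ on the support of $\chi$, then the operator with kernel $\chi e^{\mathrm i\xi\psi}$ has norm at most $C|\xi|^{-1/2}$ on $L^2(\mathbb R)$.

Consequently, for small $r$, intervals $J_1,J_2\subset[-r,r]$, and any $G$ of the form $G(a,b)=\psi(a,b)-\psi_1(a)+\psi_2(b)$ with real $\psi_1,\psi_2$, we have
$$\Big|\iint_{J_1\times J_2}e^{\mathrm i\xi G(a,b)}f_1(a)f_2(b)\,da\,db\Big|\le C|\xi|^{-1/2}\|f_1\|_{L^2}\|f_2\|_{L^2}.\tag{5.1}$$
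The constant does not depend on $J_i$ or $\psi_i$, since these can be absorbed into $f_i$.

### 5.2 Stability of the number of incidences

Fix a smooth compactly supported $\phi\ge0$ with integral $1$, and put $\phi_\sigma=\sigma^{-1}\phi(\cdot/\sigma)$. For Borel families $\mu_i=(\mu_i^a)_{a\in J_i}$ of finite measures on $\mathbb R$, define
$$B(\mu_1,\mu_2)=\iint_{J_1\times J_2}\iint\phi_\sigma\big(z-z'-G(a,b)\big)\,d\mu_1^a(z)\,d\mu_2^b(z')\,da\,db .$$
The next lemma shows that displacements much larger than $\sigma$ may still have little effect on $B$.

**Lemma 5.2.** *Let $|J_1|=|J_2|=T$, $\ell>0$, and $\Theta\ge1$, and assume (5.1). Let $\mu_i^a,\nu_i^a$ be nonnegative measures on a fixed bounded interval such that, for almost every $a\in J_i$:*

*(a) $\nu_i^a$ is at most the Lebesgue measure;*

*(b) $\nu_i^a$ and $\mu_i^a$ are the marginals of a measure concentrated on $\{|z-\widetilde z|\le C\ell\}$;*

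*(c) $\mu_i^a(U)\le C\Theta\sigma$ for every interval $U$ of length $\sigma$.*

*Then $|B(\mu_1,\mu_2)-B(\nu_1,\nu_2)|\le CT\sqrt{\ell\Theta}$.*

*Proof.* Put $f_i^a=\mu_i^a-\nu_i^a$. For fixed $i$ and $a$, let $V(z)=f_i^a((-\infty,z])$. By (a) and (b), $V$ is supported in a fixed bounded interval and $|V|\le C\ell$. Using also (c), we obtain for $h>0$
$$\|V(\cdot+h)-V\|_{L^1}\le C\min(h,\ell),\qquad\|V(\cdot+h)-V\|_{L^\infty}\le C\min\big(\ell,\Theta(h+\sigma)\big).$$
For $|\xi|\le1/h$, the Fourier transform of $V(\cdot+h)-V$ has modulus at least $h|\widehat{f_i^a}(\xi)|/2$. Plancherel's theorem with $h=1/N$, followed by integration in $a$, gives
$$\int_{|\xi|\le N}\int_{J_i}|\widehat{f_i^a}(\xi)|^2\,da\,d\xi\le CT\min\big(N^2\ell^2,\ N\ell,\ \Theta(1+N\sigma)\big).\tag{5.2}$$
By (a), the same integral with $\nu_i$ in place of $f_i$ is at most $CT$.

Fourier inversion and (5.1) give, for any two families $f,f'$,
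$$|B(f,f')|\le C\int_{\mathbb R}\frac{|\xi|^{-1/2}}{1+\sigma|\xi|}\,\|\widehat f(\xi)\|_{L^2(J_1)}\,\|\widehat{f'}(\xi)\|_{L^2(J_2)}\,d\xi .$$
Apply this to the three terms of
$$B(\mu_1,\mu_2)-B(\nu_1,\nu_2)=B(f_1,f_2)+B(f_1,\nu_2)+B(\nu_1,f_2).$$
By (5.2) and the Cauchy–Schwarz inequality, the range $N/2<|\xi|\le N$ contributes at most $CTN^{-1/2}\min(N\ell,\Theta)$ to each term. The sum of these bounds over $N\in2^{\mathbb Z}$ is at most $CT\sqrt{\ell\Theta}$. ∎

### 5.3 The cost of a twisted crossing

Fix a compact neighborhood $\mathcal N\subset\mathcal R$ of $(t_*,x_*)$. The *peak density* of a state at scale $\sigma$ is
$$\Theta(Q)=\sigma^{-2}\max_i\sup_{(t,x)\in\mathcal N}Q_i\big(\{\gamma:|\gamma(t)-x|\le\sigma\}\big).$$

**Theorem 5.3.** *If the crossing is twisted, every state, and in particular every equilibrium, satisfies*
$$\mathcal E(Q)\ge c\,\sigma^{3/2}\qquad\text{and}\qquad\mathcal E(Q)\ge c\,\sigma^{4/3}\max(1,\Theta(Q))^{-2/3}.$$

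*Proof.* Assume $\mathcal E(Q)<+\infty$ and put $\Theta=\max(1,\Theta(Q))\wedge\sigma^{-1/4}$. It suffices to prove that $\mathcal E(Q)\ge c(\sigma^2/\Theta)^{2/3}$.

Fix $R>0$ small, and then $r\in(0,R)$ small. We require (5.1), the nonvanishing of the derivatives of Lemma 5.1 on $[-2r,2r]^2$, the bound $|\psi|\le R/2$ on that square, and $\rho_i\ge c$ on $\{|a_i|\le r,\ |s_i(0,\cdot)|\le R\}$. All encounters below take place within $CR$ of $(t_*,x_*)$, hence inside $\mathcal N$.

We use two small constants $0<\delta\le\varepsilon<1/2$. Other constants never depend on $\delta$, and do not depend on $\varepsilon$ until it is fixed in Step 2. The threshold on $\sigma$ may depend on both. Choose $T$ and $\ell$ such that $2r/T$ and $T/\ell$ are integers and
$$\tfrac12(\sigma\Theta)^{1/3}\le T\le(\sigma\Theta)^{1/3},\qquad\frac{\delta\sigma}{2T}\le\ell\le\frac{\delta\sigma}T .$$
Then $\sigma/\ell$, $\ell/T$, and $T$ tend to $0$ with $\sigma$, uniformly in $Q$. Moreover,
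$$\ell T\le\delta\sigma,\qquad\ell\Theta\le8\delta T^2 .\tag{5.3}$$

*Step 1: agents and their phases.* Multiply $Q_i$ by a bounded function of $\gamma(0)$ so that $(a_i(\gamma(0)),s)$, where $s=s_i(0,\gamma(0))$, is distributed according to Lebesgue measure on $[-r,r]\times[-R,R]$. Divide $[-r,r]$ into intervals of length $\ell$. Attach to each agent a mark $a$, drawn uniformly in the interval containing $a_i(\gamma(0))$. The pair $(a,s)$ is again distributed according to Lebesgue measure. All masses below refer to these marked measures, whose marginals on $\Gamma$ are at most $CQ_i$.

Tile $[-r,r]^2$ by squares $\square=J_1\times J_2$ of side $T$. For a square with center $(\alpha_1,\alpha_2)$, put $x_\square=X(\alpha_1,\alpha_2)$ and
$$\psi_1(a)=\psi(a,\alpha_2),\qquad\psi_2(b)=\psi(\alpha_1,\alpha_2)-\psi(\alpha_1,b),$$
$$G(a,b)=\psi(a,b)-\psi_1(a)+\psi_2(b),\qquad\zeta_i(t,x)=s_i(t,x)-\psi_i(a_i(x)).$$
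The local phase $\zeta_i$ is conserved by the free flow of population $i$. On the concentric square of side $2T$,
$$\zeta_1(t_1,X(a,b))-\zeta_2(t_2,X(a,b))=t_1-t_2+G(a,b),\qquad|\nabla G|\le CT .\tag{5.4}$$

The agents of the square are those of population $i$ with $a\in J_i$, for $i=1,2$. For such an agent, define a passage time $t_\gamma$ by $s_i(t_\gamma,x_\square)=s$. Let $W_\gamma=[t_\gamma-C_2T,t_\gamma+C_2T]$, where $C_2$ is fixed in Step 2. Call the agent *good* if
$$A_i(\gamma)\le\ell^2\qquad\text{and}\qquad\int_{W_\gamma}|u|\le\varepsilon\sigma .$$
Since $d_i(\gamma(0))=t_\gamma+d_i(x_\square)$, Lemma 2.5 shows that a good agent is in the game throughout $W_\gamma$. For a good agent, put
$$z=s-\psi_i(a),\qquad\widetilde z=\zeta_i(t_\gamma,\gamma(t_\gamma)),\qquad\widetilde a=a_i(\gamma(t_\gamma)).$$
Lemma 2.5 gives, with constants independent of $C_2$,
$$|\widetilde z-z|+|\widetilde a-a|\le C\ell,\qquad|\gamma(t_\gamma)-x_\square|\le CT .\tag{5.5}$$
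Let $da\,d\nu_i^a(z)$ and $da\,d\mu_i^a(\widetilde z)$ be the distributions of $(a,z)$ and $(a,\widetilde z)$ over the good agents of population $i$ in the square.

*Step 2: incidences are costly.* Consider good agents $\gamma_1,\gamma_2$ of the square, one from each population, with marks $a,b$. Suppose that
$$|\widetilde z_1-\widetilde z_2-G(a,b)|\le\varepsilon\sigma .$$
Let $\widetilde x=X(\widetilde a_1,\widetilde a_2)$. By (5.5), the free trajectory through $(t_{\gamma_i},\gamma_i(t_{\gamma_i}))$ passes through $\widetilde x$ at a time $t_i$ with $|t_i-t_{\gamma_i}|\le CT$. We take $C_2$ to be this constant plus $1$.

We have $\widetilde z_i=\zeta_i(t_i,\widetilde x)$. So (5.3)–(5.5) yield
$$|t_1-t_2|\le\varepsilon\sigma+C\ell T\le C\varepsilon\sigma .$$
The interval $[t_1-\sigma,t_1]$ thus lies in both $W_{\gamma_1}$ and $W_{\gamma_2}$. On it, Lemma 2.5 gives
$$\big|\gamma_1(t)-\gamma_2(t)-(t-t_1)(v_1-v_2)(\widetilde x)\big|\le C\varepsilon\sigma .$$
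As $|v_1-v_2|\ge c$ near $x_*$, we can fix $\varepsilon$ so that Lemma 2.6 applies. Then $H_{12}(\gamma_1,\gamma_2)\ge c$.

Choose $\phi$ supported in $[-\varepsilon,\varepsilon]$, and let $B_\square$ be the form of Section 5.2 for the square $\square$. Almost every pair of marked agents belongs to a single square, and $\phi_\sigma\le C/\sigma$. Hence
$$\mathcal H_{12}(Q)\ge c\,\sigma\sum_\square B_\square(\mu_1,\mu_2).\tag{5.6}$$

*Step 3: incidences are numerous.* Conditions (a) and (b) of Lemma 5.2 hold by construction and by (5.5). If $\Theta=\sigma^{-1/4}$, they imply (c), because then $\mu_i^a(U)\le C\ell\le C\Theta\sigma$.

Otherwise $\Theta\ge\Theta(Q)$. In this case, note that $\mu_i^a(U)$ is $\ell^{-1}$ times the mass of the good agents with $\widetilde z\in U$ whose value $a_i(\gamma(0))$ lies in the same interval of length $\ell$ as $a$. By (5.5), the values of $s$, and hence the passage times, of these agents differ by at most $C\ell$. So some time $t$ belongs to all their intervals $W_\gamma$. At that time they all lie in
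$$\{x:|a_i(x)-a|\le C\ell,\ \operatorname{dist}(\zeta_i(t,x),U)\le C\sigma\}.$$
The chart $(a_i,\zeta_i(t,\cdot))$ is uniformly bi-Lipschitz, so this set is covered by $C\ell/\sigma$ discs of radius $\sigma$. Each disc carries mass at most $C\Theta\sigma^2$, and (c) follows.

If all agents were good, $B_\square(\nu_1,\nu_2)$ would equal
$$\iint_\square\iint_{[-R,R]^2}\phi_\sigma\big(s-s'-\psi(a,b)\big)\,ds\,ds'\,da\,db\ge RT^2 .$$
Let $b(\square)$ be the mass of the agents of the square who are not good. Removing them lowers this quantity by at most $Tb(\square)$. By Lemma 5.2 and (5.3),
$$B_\square(\mu_1,\mu_2)\ge RT^2-Tb(\square)-C\sqrt\delta\,T^2\ge\tfrac12RT^2-Tb(\square),\tag{5.7}$$
once $\delta$ is fixed small enough.

*Step 4: conclusion.* An agent belongs to $2r/T$ squares. Its passage times for these squares are $cT$-separated, because $\partial_2(d_1\circ X)$ and $\partial_1(d_2\circ X)$ do not vanish. Its intervals $W_\gamma$ therefore have bounded overlap. Moreover, $\int_{W_\gamma}|u|>\varepsilon\sigma$ implies $\int_{W_\gamma}|u|^2\ge c\sigma^2/T$. Markov's inequality and (5.3) give
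$$\sum_\square Tb(\square)\le C\mathcal A(Q)\big(\ell^{-2}+T^2\sigma^{-2}\big)\le C\mathcal A(Q)\,\ell^{-2}.$$
Summing (5.7) over the $(2r/T)^2$ squares and using (5.6), we obtain
$$\frac{\mathcal H_{12}(Q)}\sigma+\frac{\mathcal A(Q)}{\ell^2}\ge c .$$
Since $\ell^2\le\sigma$, this gives $\mathcal E(Q)\ge c\ell^2\ge c\delta^2(\sigma^2/\Theta)^{2/3}$. ∎

Combining this with the arithmetic construction, we obtain the sharp exponent when one of the crowds is a uniform stream.

**Theorem 5.4.** *Assume that $K_1$ is a half-plane and that the crossing is twisted, which is the case if $K_2$ is strictly convex and $\mathcal R\ne\emptyset$. Then*
$$c\,\sigma^{3/2}\le E_\sigma\le C\sigma^{3/2}|\log\sigma| ,$$
*and every minimizing equilibrium $Q$ satisfies $\Theta(Q)\ge c\,\sigma^{-1/4}|\log\sigma|^{-3/2}$.*

*Proof.* The bounds on $E_\sigma$ are Theorems 5.3 and 3.3. The bound on $\Theta(Q)$ follows by inserting the upper bound into the second inequality of Theorem 5.3. ∎

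**Remark 5.5.** The competitor of Theorem 4.2 has bounded peak density. By Theorem 5.3, states with bounded peak density cost at least $c\sigma^{4/3}$ in a twisted crossing. We do not know whether the logarithm in Theorem 5.4 is necessary. For a twisted crossing with two curved targets, such as two discs, Theorems 5.3 and 3.4 give $c\sigma^{3/2}\le E_\sigma\le C\sigma^{4/3}|\log\sigma|^{2/3}$, and the exact exponent remains open.
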